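# Exact speed limits for adiabatic passage with monotonic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Roland–Cerf protocol of Stefanatos and Paspalakis transfers an eigenstate of a two-level system perfectly, with a monotonic detuning, in a rescaled time that approaches $\pi$. In this article we prove that no monotonic control lowers this value, in any closed finite-dimensional system whose Hamiltonian moves on the segment between its initial and final values. When time is rescaled by the spectral width, a monotonic sweep of duration $T\le\pi$ leaves at least the fraction $\cos^2(T/2)$ of the error of a sudden quench. This holds for the infidelity of eigenstate transfer, and for the excess energy generated from a ground or thermal state. A two-level system attains both bounds. If the control may move back and forth on the segment, the best universal constant for perfect transfer between distinct eigenstates drops from $\pi$ to $2\pi/3$. Finally, for a two-level system with constant transverse field, we find the fastest monotonic sweep in the original time, for all finite endpoints and every target fidelity. A constant detuning between two jumps is always optimal.

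## 1. Introduction

Adiabatic passage (AP) carries an eigenstate of one Hamiltonian to an eigenstate of another by changing a control parameter slowly. Often only one parameter is available, and it enters the Hamiltonian linearly. Examples are the detuning of a qubit during a controlled-phase gate [1], the schedule of an adiabatic search [2], and the stiffness of a harmonic trap [3]. Since slow processes are exposed to decoherence, one would like to know how short such a passage can be.

For a two-level system with detuning control, the fastest protocols involve non-monotonic jumps [4, 5]. Exact non-monotonic waveforms [6] and sweeps with pauses, also in multilevel systems [7], continue to be developed. For general systems there are the Mandelstam–Tamm inequality and its relatives [8, 9], and the bounds on annealing times of García-Pintos *et al* [10]. These lower bounds make no use of monotonicity. Callison *et al* [11] do use it, but obtain an inequality in the opposite direction: starting from a ground state, a monotonic sweep never ends at a higher energy than a sudden quench.

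Stefanatos and Paspalakis [12, 13] showed that an "on-off" modulation of the Roland–Cerf protocol gives perfect AP in a two-level system, with a continuous and monotonic detuning. As the modulation amplitude grows, the duration tends to

$$T_0=\pi,\qquad \tilde T_0=\frac{\pi}{\Omega}\sin\frac{\theta_i+\theta_f}{2} \tag{1}$$

in the rescaled and the original time, respectively. Here $\Omega$ is the transverse field and $\theta_i,\theta_f$ are the initial and final field angles. They call these values lower bounds and derive them by evaluating one limiting protocol. This leaves open whether a different monotonic sweep is faster, and whether a system with more levels can do better.

In the present work we answer both questions. For every linear interpolation between two finite-dimensional Hamiltonians, with time rescaled by the spectral width, a monotonic sweep of rescaled duration $T\le\pi$ satisfies

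$$1-F\ \ge\ (1-F_0)\cos^2\frac T2 . \tag{2}$$

Here $F$ is the final fidelity and $F_0$ is the squared overlap of the initial and target eigenstates. Thus $T_0=\pi$ is a limit in every dimension, however close the two distinct states are. We prove the same law for the excess energy, which covers thermal initial states, and we determine how much the universal constant drops when monotonicity is relaxed. We also prove a bound in the original time, valid in every finite dimension, which reduces to $\tilde T_0$ for two levels.

The constants $\pi$ and $2\pi/3$ are familiar from input shaping for a single linear oscillator [14], which describes a two-level system to first order in the size of the sweep. Our results involve no such approximation.

The article is organized as follows. Section 2 fixes the setting and treats the simplest sweeps. Section 3 proves the bound on the fidelity and Section 4 the bounds based on energy. Section 5 finds the optimal sweeps in the original time, and Section 6 summarizes the results.

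## 2. Monotonic sweeps and the two-level system with detuning control

Let $H_i,H_f$ be noncommuting Hermitian matrices and let

$$H(s)=(1-s)H_i+sH_f,\qquad \dot\rho=-i[H(s(t)),\rho],\qquad \rho(0)=\rho_i . \tag{3}$$

A *sweep* is a measurable function $s:[0,\tilde T]\to[0,1]$. It is *monotonic* if it is nondecreasing. Jumps are allowed, including at the two ends, and they leave the state unchanged. A constant sweep is called a *plateau*.

The spectral width $W(s)>0$ is the largest eigenvalue of $H(s)$ minus the smallest, and we write $W_i=W(0)$, $W_f=W(1)$. The rescaled time and the rescaled duration are

$$d\tau=W(s(t))\,dt,\qquad T=\int_0^{\tilde T}W(s(t))\,dt. \tag{4}$$

The system of [12] is the special case

$$H=\frac{\Delta}{2}\sigma_z+\frac{\Omega}{2}\sigma_x,\qquad \Delta=(1-s)\Delta_i+s\Delta_f=\Omega\cot\theta, \tag{5}$$

with $\Omega>0$ and $0<\theta_f<\theta_i<\pi$. Here $W=\Omega/\sin\theta$, so (4) is the rescaling used there. We put

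$$\bar\theta=\frac{\theta_i+\theta_f}{2},\qquad \gamma=\frac{\theta_i-\theta_f}{2},\qquad \mathbf n(\theta)=(\sin\theta,0,\cos\theta).$$

The Bloch vector $\mathbf r=(x,y,z)$ of the upper eigenstate starts at $\mathbf n(\theta_i)$ and obeys $\dot{\mathbf r}=(\Omega,0,\Delta)\times\mathbf r$, while that of the ground state is $-\mathbf r$. Both states are transferred with fidelity $F=[1+\mathbf r\cdot\mathbf n(\theta_f)]/2$, and $F_0=\cos^2\gamma$.

On a plateau at angle $\theta$, the vector $\mathbf r$ rotates uniformly about $\mathbf n(\theta)$, which gives

$$F=F_0+\sin(\theta_i-\theta)\sin(\theta-\theta_f)\,\sin^2\frac{\Omega\tilde T}{2\sin\theta}. \tag{6}$$

For $\theta=\bar\theta$ this is equality in (2), and $F=1$ is reached at the times (1).

The "on-off-on" sequences of [12] converge to this plateau. At amplitude $v$, each "on" pulse has rescaled duration $\tau_1=\gamma/v$. The pause at $\bar\theta$ has duration $\tau_2$, where $\tan(\omega\tau_1/2)\tan(\tau_2/2)=\omega$ and $\omega=\sqrt{1+v^2}$. As $v\to\infty$, we have $\tau_1\to0$ and $\tau_2\to\pi$.

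## 3. Speed limit in the rescaled time

We treat monotonic and non-monotonic sweeps together. Define

$$a=\frac{(1-s)W_i}{W(s)},\qquad b=\frac{sW_f}{W(s)},\qquad q=b-a. \tag{7}$$

In the appendix we show that $q$ is a nondecreasing function of $s$, running from $-1$ to $1$. For the system (5) it equals $\sin(\bar\theta-\theta)/\sin\gamma$. The *setback* of a sweep is

$$\beta=\frac12\sup_{t\le t'}\,[q(t)-q(t')]\in[0,1]. \tag{8}$$

Every monotonic sweep has $\beta=0$. We use the Hilbert–Schmidt norm $\|X\|=(\mathrm{Tr}X^2)^{1/2}$ on Hermitian matrices.

**Theorem 1.** *Let $\rho_i$ and $\rho_f$ be states commuting with $H_i$ and $H_f$, respectively. Every sweep with rescaled duration $T\le\pi$ and setback $\beta$ satisfies*

$$\|\rho(\tilde T)-\rho_f\|\ \ge\ \Big[(1+\beta)\cos\frac T2-\beta\Big]\,\|\rho_i-\rho_f\|. \tag{9}$$

*Consequently, perfect transfer to $\rho_f\ne\rho_i$ requires*

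$$T\ \ge\ 2\arccos\frac{\beta}{1+\beta}. \tag{10}$$

*In particular, $T\ge\pi$ for monotonic sweeps and $T\ge2\pi/3$ for all sweeps.*

For pure states $\|\rho-\rho_f\|^2=2(1-F)$, so the case $\beta=0$ gives (2).

*Proof.* We estimate the error once from each end of the sweep, and then show that one of the two estimates is good enough.

Hermitian matrices form a real Euclidean space with inner product $\langle X,Y\rangle=\mathrm{Tr}XY$. On this space the map $X\mapsto-i[H,X]$ is antisymmetric, and its norm is the spectral width of $H$. Put $K_iX=-i[H_i,X]/W_i$ and $K_fX=-i[H_f,X]/W_f$. Then

$$\frac{d\rho}{d\tau}=L(\tau)\rho,\qquad L=aK_i+bK_f,\qquad K_i\rho_i=K_f\rho_f=0,$$

and $K_i$, $K_f$, $L$ all have norm one. Let $R(\tau',\tau)$ be the propagator, which is orthogonal.

We may assume that $D=\|\rho_i-\rho_f\|>0$. Consider

$$V=K_f\rho_i=K_f(\rho_i-\rho_f).$$

This vector is orthogonal to $\rho_i-\rho_f$, and $\|V\|\le D$. Since $\partial_\tau R(T,\tau)\rho_i=-bR(T,\tau)V$, we have

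$$R(T,0)\rho_i-\rho_i=\int_0^T b(\tau)R(T,\tau)V\,d\tau. \tag{11}$$

If $V\neq0$, introduce the unit vector

$$G=\cos\frac T2\ \frac{\rho_i-\rho_f}{D}+\sin\frac T2\ \frac{V}{\|V\|},$$

which makes the angle $\pi/2-T/2$ with $V$. The curve $\tau\mapsto R(T,\tau)V$ lies on a sphere, has angular speed at most one, and ends at $V$. The angle between $G$ and $R(T,\tau)V$ is therefore at most $\pi/2+T/2-\tau$. This number lies in $[0,\pi]$, so

$$\langle G,R(T,\tau)V\rangle\ \ge\ \|V\|\sin(\tau-T/2).$$

For a function $h$, write $I_h=\int_0^Th(\tau)\sin(\tau-T/2)\,d\tau$. We take the component of the final error along $G$. Using (11), $b\ge0$ and $\|V\|\le D$, we obtain

$$\|R(T,0)\rho_i-\rho_f\|\ \ge\ D\Big[\cos\frac T2+\min(I_b,0)\Big]. \tag{12}$$

If $V=0$, the left side equals $D$ by (11), and (12) still holds.

The left side of (12) also equals $\|R(0,T)\rho_f-\rho_i\|$. We repeat the argument for the backward evolution, which starts from $\rho_f$ and has generator $-L(T-\tau)$. The weight $b(\tau)$ is replaced by $a(T-\tau)$, and we get

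$$\|R(T,0)\rho_i-\rho_f\|\ \ge\ D\Big[\cos\frac T2+\min(-I_a,0)\Big]. \tag{13}$$

Finally, by (8),

$$I_b-I_a=\int_0^{T/2}\big[q(T/2+\tau)-q(T/2-\tau)\big]\sin\tau\,d\tau\ \ge\ -2\beta\Big(1-\cos\frac T2\Big).$$

Hence one of $I_b$ and $-I_a$ is at least $-\beta[1-\cos(T/2)]$, and the corresponding estimate gives (9). ∎

For $\beta=0$, the plateau at $\bar\theta$ attains (9) for every $T\le\pi$ and every overlap $0<F_0<1$. For general $\beta$, choose $\delta\in[0,\gamma]$ with $\sin\delta=\beta\sin\gamma$. Hold the two-level system first at $\bar\theta-\delta$ and then at $\bar\theta+\delta$, each for rescaled time $T/2$. This sweep has setback $\beta$, and in the appendix we find

$$\sqrt{1-F}=\Big|\sin(\gamma+\delta)\cos\delta\cos\frac T2-\cos(\gamma+\delta)\sin\delta\Big|. \tag{14}$$

After division by $\sqrt{1-F_0}=\sin\gamma$, this tends to $|(1+\beta)\cos(T/2)-\beta|$ as $\gamma\to0$. The transfer is perfect when $\cos(T/2)=\tan\delta/\tan(\gamma+\delta)$, which tends to $\beta/(1+\beta)$. Thus, for every $\beta$, the constant in (10) is the best one that is independent of the endpoints.

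The bound $2\pi/3$ applies in particular to alternating evolution under $H_i$ and $H_f$, with any number of pulses of nonnegative duration. The limiting extremal sequence consists of the two $\pi/3$ phase shifts used in Grover's fixed-point search [15].

The width in (4) cannot be replaced by the gap above the ground state. To see this, add to (5) an uncoupled level whose energy lies $\varepsilon$ above the tangent to the concave ground-state energy at the plateau $\bar\theta$. The ground state stays nondegenerate and the transfer stays perfect, but the integrated gap is only $\varepsilon\tilde T_0$.

## 4. Analysis of the energy exchange

To obtain bounds in the original time we follow two energies,

$$A=\mathrm{Tr}\rho H_i-\min_U\mathrm{Tr}\,U\rho U^\dagger H_i,\qquad B=\mathrm{Tr}\rho H_f-\min_U\mathrm{Tr}\,U\rho U^\dagger H_f, \tag{15}$$

where $U$ ranges over unitary matrices. These are the ergotropies [16] with respect to $H_i$ and $H_f$. They are nonnegative, and the two minima do not change during the evolution.

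We assume from now on that $\rho_i$ is *passive*, meaning $A(0)=0$. Ground states and thermal states are passive. For a ground state, $B(\tilde T)$ is the residual energy. In general, when the levels do not cross, it is the work spent in excess of an ideal AP, also called inner friction [17]. Its value for a sudden quench is $B_0=B(0)$.

From (3) we obtain, as in [10],

$$\dot A=sC,\qquad \dot B=-(1-s)C,\qquad C=i\,\mathrm{Tr}\rho[H_f,H_i]. \tag{16}$$

We call a number $\kappa>0$ *admissible* if

$$|C|\le2\kappa\sqrt{AB} \tag{17}$$

for all states unitarily equivalent to $\rho_i$. The spectral width always provides such a number.

**Lemma 1.** *The constant*

$$\kappa_0=\min_{0<\xi<1}\frac{W(\xi)}{2\sqrt{\xi(1-\xi)}} \tag{18}$$

*is admissible.*

*Proof.* We use the following form of Bernstein's inequality [18]. If $g$ is an entire function of exponential type at most $W$, real on the real axis and bounded there by $m$ in modulus, then $\dot g^2+W^2g^2\le W^2m^2$ on the real axis.

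Fix $\xi$, and evolve an arbitrary state under the constant Hamiltonian $H(\xi)$ for all real times. The sum $(1-\xi)A+\xi B$ has a constant value $m$. The difference $g=(1-\xi)A-\xi B$ satisfies $|g|\le m$, and it is a trigonometric sum with frequencies of modulus at most $W(\xi)$. Now $\dot g=2\xi(1-\xi)C$ and $m^2-g^2=4\xi(1-\xi)AB$. Hence $\xi(1-\xi)C^2\le W(\xi)^2AB$. ∎

**Theorem 2.** *Let $\rho_i$ be passive and $\kappa$ admissible. For every monotonic sweep,*

$$B(\tilde T)\ \ge\ B_0\cos^2\Phi,\qquad \Phi=\kappa\int_0^{\tilde T}\sqrt{s(1-s)}\,dt, \tag{19}$$

*provided $\Phi\le\pi/2$. In particular, $B(\tilde T)\ge B_0\cos^2(T/2)$ when $T\le\pi$, and $B(\tilde T)\ge B_0\cos^2(\kappa\tilde T/2)$ when $\kappa\tilde T\le\pi$.*

*Proof.* We may assume $B_0>0$ and $\Phi<\pi/2$. The step functions $(\lfloor ns\rfloor+1)/(n+2)$ converge uniformly to $s$, and both sides of (19) are continuous under this limit. It therefore suffices to consider finitely many increasing plateaus with $0<s<1$.

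Put $\mu=(1-s)/s$. On each plateau $E=B+\mu A$ is constant, and we write

$$B=E\cos^2\varphi,\qquad \mu A=E\sin^2\varphi,\qquad 0\le\varphi\le\pi/2.$$

Equations (16) and (17) give $|\dot\varphi|\le\kappa\sqrt{s(1-s)}$ wherever $0<\varphi<\pi/2$. Since $\varphi$ is continuous on the plateau, the integrated form of this bound holds on the whole plateau. At a jump, $A$ and $B$ are unchanged while $\mu$ decreases, so $\varphi$ cannot increase.

Let $\Phi_j$ be the part of $\Phi$ accumulated during the first $j$ plateaus. Initially $\varphi=0$. By induction, plateau $j$ begins with $B>0$ and at an angle $\varphi\le\Phi_{j-1}$. With $\epsilon=\Phi_j-\Phi_{j-1}$, this plateau multiplies $\sqrt B$ by at least

$$\frac{\cos(\varphi+\epsilon)}{\cos\varphi}=\cos\epsilon-\tan\varphi\sin\epsilon\ \ge\ \frac{\cos\Phi_j}{\cos\Phi_{j-1}}>0.$$

The product of the lower bounds is $\cos\Phi$, which proves (19). The remaining statements follow from $\Phi\le\kappa\tilde T/2$ and, for $\kappa=\kappa_0$, from $\Phi\le T/2$. ∎

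Monotonicity is essential here. The perfect two-pulse transfer of Section 3 with $\beta=1$ has $\Phi=0$.

For asymmetric endpoints, the exact minimum time requires information from both ends of the sweep. We next show that the trajectory in the $(A,B)$-plane stays below the chord joining its endpoints. The first inequality in the proof is the energy redistribution inequality of [11], and the second is its time reverse.

**Lemma 2.** *Consider a monotonic sweep starting from a passive state. Let $t_1$ be the first time at which $B$ takes a given value $B_1<B_0$, and let $A_1=A(t_1)$. Then $A_1>0$, and for $0\le t\le t_1$*

$$\frac{A}{A_1}+\frac{B-B_1}{B_0-B_1}\le1. \tag{20}$$

*Proof.* On an initial interval with $s=0$ we have $A=C=0$ and $B=B_0$, so we discard any such interval. Also $s<1$ before $t_1$, since otherwise $B$ would reach $B_1$ earlier. Thus $\mu=(1-s)/s$ is positive, finite and nonincreasing on $(0,t_1)$, and $\dot B=-\mu\dot A$. Stieltjes integration by parts gives

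$$d(B+\mu A)=A\,d\mu\le0,\qquad d\Big(A+\frac{B-B_1}{\mu}\Big)=(B-B_1)\,d(1/\mu)\ge0 .$$

By (16) and monotonicity, $\mu A\le\int_0^t|C|\,dt'$ and $(B-B_1)/\mu\le\int_t^{t_1}|C|\,dt'$. These two terms therefore vanish as $t\to0$ and $t\to t_1$, respectively. It follows that

$$B-B_1+\mu A\le B_0-B_1,\qquad A+\frac{B-B_1}{\mu}\le A_1.$$

The second inequality shows that $A_1>0$. At times when $\mu\ge(B_0-B_1)/A_1$, the first inequality implies (20). At all other times the second one does. ∎

**Theorem 3.** *Let $\rho_i$ be passive, $B_0>0$ and $\kappa$ admissible. Suppose that a monotonic sweep first reaches $B=0$ at time $\tilde T$, and let $A_1=A(\tilde T)$. Then*

$$\tilde T\ \ge\ \frac{\pi}{2\kappa}\left(\sqrt{\frac{B_0}{A_1}}+\sqrt{\frac{A_1}{B_0}}\right). \tag{21}$$

*Equality requires $s=A_1/(A_1+B_0)$ almost everywhere.*

When the state with $B=0$ is unique, for instance when $H_f$ is nondegenerate, $A_1$ does not depend on the sweep. It is the excess energy of the reverse sudden quench.

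*Proof.* Write $B=B_0\cos^2\chi$ and $A=A_1\sin^2\eta$, with $\chi,\eta\in[0,\pi/2]$. Both angles are continuous, start at $0$ and end at $\pi/2$. Lemma 2 says that $\eta\le\chi$. Wherever the respective angle lies in $(0,\pi/2)$, equations (16) and (17) give, almost everywhere,

$$|\dot\chi|\le\kappa(1-s)\sqrt{\frac{A_1}{B_0}}\ \frac{\sin\eta}{\sin\chi},\qquad |\dot\eta|\le\kappa s\sqrt{\frac{B_0}{A_1}}\ \frac{\cos\chi}{\cos\eta}. \tag{22}$$

Both trigonometric ratios are at most one. Integration yields

$$\int_0^{\tilde T}(1-s)\,dt\ge\frac{\pi}{2\kappa}\sqrt{\frac{B_0}{A_1}},\qquad \int_0^{\tilde T}s\,dt\ge\frac{\pi}{2\kappa}\sqrt{\frac{A_1}{B_0}},$$

and the sum is (21).

In the case of equality, $\dot\chi=\kappa(1-s)\sqrt{A_1/B_0}$ and $\dot\eta=\kappa s\sqrt{B_0/A_1}$ almost everywhere. Since $s<1$ before $\tilde T$, we have $0<\chi<\pi/2$ at intermediate times, and (22) forces $\eta=\chi$. Equating the derivatives gives $(1-s)A_1=sB_0$. ∎

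## 5. Optimal sweeps in the original time

We return to the two-level system (5), starting from its ground state. Its width satisfies

$$W(s)^2=[(1-s)W_i-sW_f]^2+4s(1-s)W_iW_f\cos^2\gamma,$$

so $\kappa_0=\sqrt{W_iW_f}\cos\gamma$. Moreover $B=W_f(1-F)$, and for perfect transfer $B_0=W_f\sin^2\gamma$ and $A_1=W_i\sin^2\gamma$. Theorem 3 becomes

$$\tilde T\ \ge\ \frac{\pi}{2\cos\gamma}\Big(\frac1{W_i}+\frac1{W_f}\Big)=\frac{\pi}{\Omega}\sin\bar\theta=\tilde T_0, \tag{23}$$

with equality only for the plateau at $\bar\theta$. Among continuous monotonic sweeps from $\Delta_i$ to $\Delta_f$, the infimum is therefore $\tilde T_0$. The sequences of [12] approach it, and no such sweep attains it.

For symmetric endpoints, $\Delta_f=-\Delta_i$, we have $\kappa_0=\Omega$. Theorem 2 then gives, for every monotonic sweep,

$$1-F\ \ge\ (1-F_0)\cos^2\frac{\Omega\tilde T}{2}\qquad(\Omega\tilde T\le\pi), \tag{24}$$

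with equality for the resonant plateau $\Delta=0$. We now solve the problem for all endpoints and all fidelities.

**Theorem 4.** *For the system (5) and $F_0<F\le1$, the minimum time in which a monotonic sweep reaches fidelity $F$ is attained by a plateau. It equals*

$$\tilde T_{\min}(F)=\min_\theta\ \frac{2\sin\theta}{\Omega}\arcsin\sqrt{\frac{F-F_0}{\sin(\theta_i-\theta)\sin(\theta-\theta_f)}}, \tag{25}$$

*where $\theta$ ranges over the angles in $(\theta_f,\theta_i)$ for which the radicand is at most one.*

*Proof.* By (6), the right side is the best time among plateaus. Let a monotonic sweep first reach fidelity $F$ at time $t_1$. We must find a plateau that reaches it no later.

The detuning $-\Delta(t_1-t)$ is a monotonic sweep from $-\Delta_f$ to $-\Delta_i$. If $U$ is the original propagator, the new one is $\sigma_xU^{\mathsf T}\sigma_x$. The eigenvectors are real, so the fidelity is unchanged. Since this map takes plateaus to plateaus, we may assume $|\Delta_f|\le|\Delta_i|$.

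In terms of the Bloch vector,

$$A=\tfrac12(W_i-\Omega x-\Delta_iz),\qquad B=\tfrac12(W_f-\Omega x-\Delta_fz).$$

Let $(x_0,z_0)$ and $(x_1,z_1)$ be the projections of $\mathbf r(0)$ and $\mathbf r(t_1)$, so that $x_0=\sin\theta_i>0$. The difference $A-B$ is larger at $t_1$ than at $0$, hence $z_1>z_0$. Let $x=\ell(z)$ be the line through the two points. The left side of (20) is affine in $(x,z)$, strictly decreasing in $x$, and equal to one on this line. Lemma 2 therefore gives

$$x(t)\ge\ell(z(t)),\qquad 0\le t\le t_1. \tag{26}$$

The line is also a level set of $(1-\xi)A+\xi B$ for some $0<\xi<1$. It thus contains the projected trajectory of the plateau $s=\xi$. Its slope is $-\Delta_\xi/\Omega$, where $\Delta_\xi$ is the detuning of that plateau. During its first half period, the plateau traverses the whole chord of the unit disc, with $\dot z=\Omega y>0$. It reaches $(x_1,z_1)$, and hence fidelity $F$, at the time

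$$t_\xi=\frac1\Omega\int_{z_0}^{z_1}\frac{dz}{\sqrt{1-z^2-\ell(z)^2}}.$$

Suppose first that $x_1\ge0$. Then $\ell\ge0$ on $[z_0,z_1]$. Whenever $z$ lies in this interval, (26) shows that the given sweep obeys

$$|\dot z|=\Omega\sqrt{1-z^2-x^2}\le\Omega\sqrt{1-z^2-\ell(z)^2}.$$

Hence $t_1\ge t_\xi$.

Suppose now that $x_1<0$. The slope of $\ell$ is negative, so $0<\Delta_\xi<\Delta_f\le-\Delta_i$. If $\Omega t_1\ge\pi$, the plateau at $\bar\theta$ is fast enough. Otherwise, let $\mathbf r^0$ be the Bloch vector after time $t_1$ on the resonant plateau, and put $\mathbf d=\mathbf r^0-\mathbf r(t_1)$.

The given sweep is also monotonic for the symmetric endpoints $\Delta_i,-\Delta_i$, so (24) gives $\mathbf d\cdot\mathbf n(\pi-\theta_i)\ge0$. The resonant plateau conserves $x$, so $\mathbf d\cdot\mathbf n(\pi/2)=x_0-x_1>0$. Since $\pi-\theta_i\le\theta_f<\pi/2$, the vector $\mathbf n(\theta_f)$ is a nonnegative combination of these two directions. Thus $\mathbf d\cdot\mathbf n(\theta_f)\ge0$, and the resonant plateau has fidelity at least $F$ at time $t_1$. ∎

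As an example, take the sweep from $-10\Omega$ to $10\Omega$ studied in [12, 13]. The monotonic optimum for perfect transfer is exactly $\pi/\Omega$. The first Roland–Cerf resonance takes $1.195\pi/\Omega$, and the "on-off-on" example of [13] takes $1.108\pi/\Omega$.

We give three further applications. In the last two we use the fact that (19) and (21) were derived only from $A,B\ge0$, $A(0)=0$, equations (16) and (17), and continuous dependence on the sweep.

*Adiabatic search.* Let $H_i=I-|u\rangle\langle u|$ and $H_f=I-|w\rangle\langle w|$, with $|\langle u|w\rangle|^2=1/N$ [2]. On the invariant plane spanned by the two states, $W(1/2)=N^{-1/2}$, so $\kappa=N^{-1/2}$ is admissible. Every monotonic schedule with $\tilde T\le\pi\sqrt N$ therefore fails with probability at least

$$\Big(1-\frac1N\Big)\cos^2\frac{\tilde T}{2\sqrt N}.$$

The plateau $s=1/2$, which is the algorithm of Farhi and Gutmann [19], attains this value. It is thus exactly optimal among monotonic schedules at each of these times.

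*Harmonic trap.* Let $H=(\hat p^2+\omega^2\hat x^2)/2$, where $\omega$ varies monotonically between distinct positive values $\omega_i,\omega_f$, and start from a thermal state. Put $X=\langle\hat x^2\rangle$ and $Z=\langle\hat x\hat p+\hat p\hat x\rangle/2$. The quantity $J=(X\langle\hat p^2\rangle-Z^2)^{1/2}$ is conserved. The energies $A=\langle H_i\rangle-\omega_iJ$ and $B=\langle H_f\rangle-\omega_fJ$ obey (16) with $C=(\omega_i^2-\omega_f^2)Z$, and

$$2XA=Z^2+(J-\omega_iX)^2,\qquad 2XB=Z^2+(J-\omega_fX)^2.$$

The Cauchy–Schwarz inequality gives $4AB\ge(\omega_i-\omega_f)^2Z^2$, so (17) holds with $\kappa=\omega_i+\omega_f$. If the process is frictionless, that is $B(\tilde T)=0$, then $B_0/A_1=\omega_f/\omega_i$ and (21) becomes

$$\tilde T\ge\frac{\pi}{2\sqrt{\omega_i\omega_f}}.$$

The known protocol of one quarter period at the frequency $\sqrt{\omega_i\omega_f}$ [20] attains this bound. It is therefore the unique fastest monotonic one. The optimal protocol of [3] is not monotonic.

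*Local constraints.* For many-body systems $W$ grows with the size, but $\kappa$ need not. Let $H_i=\sum_jP_j$ with $P_j=(I-\sigma_x^{(j)})/2$. Let $H_f=\sum_eQ_e$, where the diagonal projector $Q_e$ detects a violation of constraint $e$. Suppose that each constraint involves at most $k$ bits and each bit occurs in at most $d$ constraints. We start from the ground state of $H_i$ and take $A=\langle H_i\rangle$, $B=\langle H_f\rangle$.

When all bits except $j$ are fixed, $Q_e$ acts as $0$, $I$ or $(I\pm\sigma_z)/2$. The first two commute with $P_j$, and to the last we apply Lemma 1 with $\xi=1/2$. Summing over these blocks with the Cauchy–Schwarz inequality gives $|\langle[P_j,Q_e]\rangle|\le(2\langle P_j\rangle\langle Q_e\rangle)^{1/2}$. Summing in the same way over the pairs $j\in e$ gives $|C|\le(2kd\,AB)^{1/2}$. Hence, for any number of bits, every monotonic sweep satisfies

$$\langle H_f\rangle_{\tilde T}\ \ge\ \langle H_f\rangle_0\cos^2\big(\sqrt{kd/8}\ \tilde T\big)$$

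as long as the argument of the cosine is at most $\pi/2$. We do not claim that this last constant is optimal.

Finally, we compare (23) with the earlier lower bounds for perfect transfer in the system (5).

| Source | Lower bound on $\Omega\tilde T$ |
|---|---|
| Annealing bound [10], $A_1+B_0$ divided by the operator norm of $[H_i,H_f]$ | $2\sin\gamma\sin\bar\theta$ |
| Optimum for unrestricted detuning [4] | $2\gamma$ |
| Pfeifer's inequality [9], applied from both endpoints | $(2\gamma/\sin\gamma)\sin\bar\theta$ |
| Optimum for monotonic detuning, equation (23) | $\pi\sin\bar\theta$ |

The entries increase strictly down the table, for all endpoints. The first three also hold for non-monotonic sweeps. The sequence (14) shows that no bound with that property can equal the fourth in general.

## 6. Conclusion

We have shown that the limiting durations of the modified Roland–Cerf protocol are the exact speed limits for monotonic control. The rescaled limit $\pi$ holds for every linear interpolation in a closed finite-dimensional system. Below this limit, the infidelity and the friction retain at least the fraction $\cos^2(T/2)$ of their sudden-quench values. Reversals within the same control range lower the universal constant to $2\pi/3$ and no further. For the two-level system, a single plateau is the fastest monotonic sweep in the original time at every fidelity. These results do not cover curved paths of Hamiltonians, nor the optimum at a fixed finite bound on the local adiabaticity parameter.

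## Appendix

We begin with the monotonicity of $q$. The spectral width $w(\cdot)$ is a seminorm on Hermitian matrices. Put

$$M=\frac12\Big(\frac{H_f}{W_f}+\frac{H_i}{W_i}\Big),\qquad S=\frac12\Big(\frac{H_f}{W_f}-\frac{H_i}{W_i}\Big),$$

so that $H(s)/W(s)=(a+b)M+qS$. The ratio

$$\zeta=\frac{q}{a+b}=\frac{sW_f-(1-s)W_i}{sW_f+(1-s)W_i}$$

increases with $s$ from $-1$ to $1$. Since $H(s)/W(s)$ has width one, for $\zeta\ne0$ we have

$$q=\frac{\operatorname{sgn}\zeta}{w(S+M/\zeta)}.$$

The function $\lambda\mapsto w(S+\lambda M)$ is convex and equals one at $\lambda=\pm1$. It is therefore nonincreasing for $\lambda\le-1$ and nondecreasing for $\lambda\ge1$. Hence $q$ is nondecreasing in $\zeta$, with the values $-1,0,1$ at $\zeta=-1,0,1$.

We now derive (14). In the adiabatic frame of [12], a jump that lowers $\theta$ by $\alpha$ acts as $Y_\alpha=e^{i\alpha\sigma_y/2}$. A plateau of rescaled duration $T/2$ acts as $P=e^{-iT\sigma_z/4}$. The total propagator is

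$$U=Y_{\gamma+\delta}\,P\,Y_{-2\delta}\,P\,Y_{\gamma+\delta}.$$

Using $P\sigma_yP=\sigma_y$ and $Y_\alpha\sigma_zY_\alpha=\sigma_z$, we obtain

$$U=e^{i(\gamma+\delta)\sigma_y}\Big(\cos\delta\cos\frac T2\ I-i\sin\delta\ \sigma_y\Big)-i\cos\delta\sin\frac T2\ \sigma_z .$$

There is no $\sigma_x$ term, so $\sqrt{1-F}$ is the modulus of the coefficient of $\sigma_y$. This is (14).
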